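# Least Squares in Functional Linear Regression for Discretely Observed Data: Exact Phase Transitions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhou et al. (2023) estimate the slope of a functional linear model by least squares on Monte Carlo principal component scores. They recover the rates for fully observed data when each of $n$ curves has $N\gtrsim n^{\max(2a+2,\,a+b)/(a+2b)}$ noisy measurements, where $a$ and $b>a/2+2$ are the decay exponents of the eigenvalues and slope coefficients. We determine how far this requirement can be lowered, for uniform random designs and twice differentiable periodic covariances, under moment and spectral conditions. For their estimator, over a range of tuning parameters that includes their choice, $N\gtrsim n^{(a+b-1/2)/(a+2b)}$ is necessary and sufficient in the worst case. We then let each curve be reconstructed from its own measurements by any nondegenerate rule with bounded fourth moment, possibly nonlinear, and let least squares be run on any data-dependent subspace. If $N=o(n^{1/2})$, the worst-case squared estimation error is still at least of order $N^{-2}$. When $b>a+1/2$, nearest-neighbour interpolation followed by the plug-in estimator matches this bound, so the phase transition for the whole class is at $n^{(b-1/2)/(a+2b)}$. A Gaussian example shows that the bound can fail when the eigenfunctions are known.

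*Some key words:* Attenuation; Lower bound; Phase transition; Pre-smoothing; Principal component analysis.

## 1. INTRODUCTION

Regression of a scalar on a random curve is well understood when the curves are fully observed. Suppose that the covariance eigenvalues decay like $k^{-a}$ and the coefficients of the slope like $k^{-b}$. The optimal squared errors of estimation and prediction then have orders

$$R_n=n^{-(2b-1)/(a+2b)},\qquad R_n'=n^{-(a+2b-1)/(a+2b)};$$

see Hall & Horowitz (2007) and Zhou et al. (2023). We call these the ideal rates.

In practice each curve is measured with noise at $N$ points. A common analysis computes a curve, or a vector of scores, for each subject and then applies least squares. Zhou et al. (2023) proved that one such procedure, based on pooled eigenfunctions, sample splitting and Monte Carlo scores, attains the ideal rates if $N\gtrsim n^{\max(2a+2,a+b)/(a+2b)}$. They set pre-smoothing aside because its theory asked for $N\gtrsim n^{5/4}$ (Zhang & Chen, 2007) and appeared to need perturbation bounds that were not available.

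The minimax question has since been answered. Cai & Li (2026) treat a fixed trigonometric eigenbasis, and Yan & Yao (2026a) use a pooled ridge estimator. Yan & Yao (2026b), sharpening the eigenfunction bounds of Zhou et al. (2025), use pooled principal components. Under the regularity conditions of these papers the minimax phase transition is at $N\asymp n^{a/(a+2b)}$. These results do not say what least squares on estimated scores or curves can achieve. For procedures that first reconstruct the curves we know only of sufficient conditions, most recently those of Sphabmixay (2026) for a penalized fit on a regular grid.

This paper makes three contributions. First, we find the exact phase transition of the estimator of Zhou et al. (2023), over the tuning range in Condition 4 below. The numerator $\max(2a+2,a+b)$ can be replaced by $a+b-1/2$ and by nothing smaller. Second, we prove a lower bound of order $N^{-2}$ for least squares after any curve-by-curve reconstruction that meets two mild moment bounds. For $b>a+1/2$ it is attained by interpolation and the plug-in estimator, which need polynomially fewer measurements than Monte Carlo scores. Third, for Gaussian data with known eigenfunctions, we construct a nonlinear reconstruction that beats this lower bound for a range of $(a,b)$ without knowing the eigenvalues.

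Several ingredients are classical. Noise in a regressor attenuates least squares (Fuller, 1987), and Cardot et al. (2007) correct for this in functional regression. The noise acts as a ridge penalty, whose bias saturates (Engl et al., 1996). Shrinkage learned from the whole sample can remove attenuation (Whittemore, 1989). To our knowledge, it has not been shown before that a nonlinear treatment of individual curves cannot do so.

We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The inner product and norm of $\mathcal L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes the operator norm. The $\mathcal L^p$ norm is $\|\cdot\|_p$ and the Euclidean norm is $|\cdot|$. A kernel is identified with its integral operator, and $\|u\|_\Gamma^2=\langle u,\Gamma u\rangle$ for a nonnegative operator $\Gamma$.

## 2. METHODOLOGY

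### 2.1. *Model setting and challenges*

Let $X$ be a centred process on $[0,1]$ with covariance $C(s,t)=\sum_k\lambda_k\phi_k(s)\phi_k(t)$, where $\{\phi_k\}$ is an orthonormal basis, and let $\xi_k=\langle X,\phi_k\rangle$. For independent copies $X_1,\ldots,X_n$ we observe the times $T_{ij}$ and

$$Y_i=\langle X_i,\beta\rangle+e_i,\qquad X_{ij}=X_i(T_{ij})+\varepsilon_{ij}\quad(j=1,\ldots,N).$$

The $T_{ij}$ are uniform on $[0,1]$. The errors are copies of centred variables $e$ and $\varepsilon$ with fixed variances $\sigma_Y^2,\sigma_X^2>0$. All curves, times and errors are independent. The estimation error of $\hat\beta$ is $\|\hat\beta-\beta\|^2$, and its prediction error at a new, fully observed curve is $\|\hat\beta-\beta\|_C^2$. Throughout, $n$ is even and $N=N_n\to\infty$. Zhou et al. (2023) remove edge effects by a periodicity assumption, and accordingly we treat $[0,1]$ as a circle.

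The Monte Carlo estimate of $\langle X_i,u\rangle$ is $L_i(u)=N^{-1}\sum_jX_{ij}u(T_{ij})$. Direct calculation gives

$$E\{L_i(u)Y_i\}=\langle u,C\beta\rangle,\qquad E\{L_i(u)L_i(v)\}=\langle u,(C+N^{-1}D)v\rangle,\tag{1}$$

where $(Du)(t)=\{C(t,t)+\sigma_X^2\}u(t)-(Cu)(t)$. By the Cauchy–Schwarz inequality, $D\ge\sigma_X^2I$. Least squares on these scores therefore carries a hidden penalty $D/N$. Since $D$ need not commute with $C$, the penalty can move part of a large coefficient of $\beta$ into a direction with a small eigenvalue, where inversion magnifies it.

One may hope to avoid this by computing better scores. A lower bound must then cover biased and nonlinear rules, for which no formula like (1) is available.

### 2.2. *Estimators*

We first recall the estimator of Zhou et al. (2023). Split the subjects into halves $I_1$ and $I_2$. Let $K$ be a bounded symmetric density on $[-1,1]$, and let $K_h=h^{-1}K(\cdot/h)$ be wrapped around the circle. For $r=1,2$, put

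$$\hat C_r(s,t)=\frac{2}{nN(N-1)}\sum_{i\notin I_r}\sum_{j\ne l}K_h(T_{ij}-s)K_h(T_{il}-t)X_{ij}X_{il}.$$

Let $\hat\phi_{rk}$ be its eigenfunctions in decreasing order of eigenvalue, with signs such that $\langle\hat\phi_{1k},\hat\phi_{2k}\rangle\ge0$. For $i\in I_r$ set $Z_{ik}=L_i(\hat\phi_{rk})$. The estimator is

$$\hat\beta_m=\sum_{k=1}^m\hat x_k\frac{\hat\phi_{1k}+\hat\phi_{2k}}2,\qquad \hat x=\mathop{\arg\min}_{x\in\mathbb R^m}\sum_{i=1}^n\Big(Y_i-\sum_{k=1}^mZ_{ik}x_k\Big)^2.\tag{2}$$

Next, a *reconstruction rule* is a measurable map from $(T_{ij},X_{ij})_{j\le N}$ to a function $\hat X_i\in\mathcal L^2[0,1]$. The same map is used for every subject. It may use independent randomization and may depend on $n$, $N$ and the error variances. A *least squares estimator* based on the rule is any data-dependent solution $u$ of

$$F_n(u):=\frac1n\sum_{i=1}^n\langle\hat X_i,u\rangle\big(\langle\hat X_i,u\rangle-Y_i\big)=0.\tag{3}$$

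Equation (3) says only that the residuals are orthogonal to the fitted values. It holds for least squares on any subspace, however that subspace is chosen from the data. Principal component regression, partial least squares and regression splines are all included, with any method of tuning.

Finally, we single out one member of this class. The *interpolation rule* sets $\hat X_i(t)=X_{ij}$, where $T_{ij}$ is the time nearest to $t$ on the circle. Its scores use weights of the type introduced by Gasser & Müller (1979). Let $(\hat\mu_k,\hat\chi_k)$ be the eigenpairs of $\hat\Gamma=n^{-1}\sum_i\hat X_i\otimes\hat X_i$. The plug-in estimator of Hall & Horowitz (2007) is

$$\tilde\beta_m=\sum_{k=1}^m\hat\mu_k^{-1}\Big\langle\frac1n\sum_{i=1}^nY_i\hat X_i,\hat\chi_k\Big\rangle\hat\chi_k.\tag{4}$$

*Remark 1.* The class (3) does not include penalized fits, corrected Gram matrices or the conditional expectation scores of Yao et al. (2005). The last of these use other subjects to reconstruct a curve.

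## 3. THEORETICAL RESULTS

Fix $a>3$, $b>a/2+2$ and a sufficiently large constant $A$. Let $\mathcal P$ be the class of models satisfying the following conditions.

*Condition 1.* We have $\sup_tE\{X(t)^8\}+E(\varepsilon^8)+E(e^4)\le A$, and $E(\langle X,u\rangle^4)\le A\|u\|_C^4$ for all $u$.

*Condition 2.* The periodic function $C$ has continuous derivatives up to order two, bounded by $A$. For every $k$, $Ak^{-a}\ge\lambda_k\ge\lambda_{k+1}+A^{-1}k^{-a-1}$ and $\|\phi_k\|_\infty\le A$.

*Condition 3.* The coefficients $\beta_k=\langle\beta,\phi_k\rangle$ satisfy $|\beta_k|\le Ak^{-b}$.

Condition 1 is stronger than the moment condition of Zhou et al. (2023), but we do not need their bounds on the derivatives of $\phi_k$. A covariance with two bounded derivatives has $\sum_kk^2\lambda_k<\infty$, so $a>3$ is implicit in their setting too. All $O_p$ bounds below are uniform over the models concerned.

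For (2) we consider truncation levels $m\le M$, where the deterministic sequences $M$ and $h$ obey the next condition.

*Condition 4.* We have $M^{2a+4}/n\to0$, $M^{a+1}h^2\to0$ and $Nh\gtrsim1$.

The first two requirements follow from Condition 5 of Zhou et al. (2023), and the third from their Condition 6. We begin by improving their upper bound.

**THEOREM 1.** *Under Conditions 1–3, let $m\asymp\min\{n^{1/(a+2b)},N^{2/(2a+2b-1)}\}$ and $N^{-1}\lesssim h\lesssim N^{-1/2}$. Then Condition 4 holds with $M=m$, and*

$$\|\hat\beta_m-\beta\|^2=O_p\Big(R_n+N^{-\frac{2(2b-1)}{2a+2b-1}}\Big),\qquad \|\hat\beta_m-\beta\|_C^2=O_p\Big(R_n'+N^{-\frac{2(a+2b-1)}{2a+2b-1}}\Big).$$

An example shows that the terms in $N$ are sharp. Let $\psi_1=1$, $\psi_{2l}=2^{1/2}\cos(2\pi lt)$ and $\psi_{2l+1}=2^{1/2}\sin(2\pi lt)$. Put $q=\lceil N^{2/(2a+2b-1)}\rceil$, and move $\psi_4$ to position $q$:

$$(\phi_1,\phi_2,\ldots)=(\psi_1,\psi_2,\psi_3,\psi_5,\ldots,\psi_q,\psi_4,\psi_{q+1},\ldots).$$

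Take $X$, $\varepsilon$ and $e$ to be Gaussian, with

$$\lambda_k=k^{-a},\qquad \beta=\phi_1+\sum_{k=q+1}^{2q}k^{-b}\phi_k.\tag{5}$$

This model depends on $N$ and belongs to $\mathcal P$. It also satisfies Conditions 1–4 of Zhou et al. (2023), with frequency exponent $2$ and constants free of $N$.

**THEOREM 2.** *Suppose that Condition 4 holds and $N\lesssim n^{(a+b-1/2)/(a+2b)}$. There is $c>0$ such that in model (5), with probability tending to one,*

$$\min_{m\le M}\|\hat\beta_m-\beta\|^2\ge cN^{-\frac{2(2b-1)}{2a+2b-1}},\qquad \min_{m\le M}\|\hat\beta_m-\beta\|_C^2\ge cN^{-\frac{2(a+2b-1)}{2a+2b-1}}.$$

The minimum covers cross-validation and every other choice of $m\le M$. If $m<q$, the estimator misses the tail of $\beta$. If $m\ge q$, the variance function $C(t,t)$ transfers part of the first coefficient to the $q$th, with an error of order $q^a/N$.

We now turn to arbitrary reconstructions. Fix any Gaussian model in $\mathcal P$, with eigenpairs $(\lambda_k,\phi_k)$ and slope $\beta^0$, and fix $0<\tau<\lambda_2/2$. Let $\mathcal F$ be the five-parameter family of Gaussian models with

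$$C=\sum_{j,k\le2}\Sigma_{jk}\phi_j\otimes\phi_k+\sum_{k\ge3}\lambda_k\phi_k\otimes\phi_k,\qquad \beta=\beta^0+v_1\phi_1+v_2\phi_2,$$

where $\Sigma$ is symmetric, $\|\Sigma-\mathrm{diag}(\lambda_1,\lambda_2)\|\le\tau$ and $|v|\le\tau$. A rule may be tailored to $\mathcal F$. In the next two conditions, the constant $B$ is common to all models in $\mathcal F$ and all large $n$.

*Condition 5.* We have $E(\|\hat X\|^4)\le B$ and $E(\langle\hat X,\phi_1\rangle^2+\langle\hat X,\phi_2\rangle^2)\ge B^{-1}$.

*Condition 6.* For all $u$, $E(\langle\hat X-X,u\rangle^2)\le B\|u\|^2/N$.

Condition 5 does not require the rule to be consistent. Condition 6, used only for prediction, asks for root-$N$ accurate scores.

**THEOREM 3.** *Let $N=o(n^{1/2})$, and let the reconstruction rules satisfy Condition 5. There are $c>0$ and a sequence of models in $\mathcal F$ such that, with probability tending to one, every solution $u$ of (3) satisfies*

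$$\|u-\beta\|\ge c/N.$$

*If Condition 6 also holds, every solution satisfies in addition $\|u-\beta\|_C+\|u-\beta\|^2\ge c/N$.*

The loss is caused by the method. In $\mathcal F$, both $\Sigma$ and $\mathrm{cov}(Y,\xi_k)$ have unbiased estimators with variance $O(n^{-1})$, so $\beta$ can be estimated at the root-$n$ rate. The next result gives the matching upper bound for $b>a+1/2$, using neither a bandwidth nor sample splitting.

**THEOREM 4.** *Under Conditions 1–3, the interpolation rule obeys the bounds in Conditions 5 and 6. If $m\asymp\min\{n^{1/(a+2b)},N^{1/a}\}$, the estimator (4) satisfies*

$$\|\tilde\beta_m-\beta\|^2=O_p\big(R_n+N^{-\min\{2,\,(2b-1)/a\}}\big),\qquad \|\tilde\beta_m-\beta\|_C^2=O_p(R_n'+N^{-2}),$$

*except that the term in $N$ in the first bound is $N^{-2}\log N$ when $b=a+1/2$.*

For $b<a+1/2$, this estimator reaches $R_n$ at the minimax transition $n^{a/(a+2b)}$. To combine the theorems, centre $\mathcal F$ at $\phi_k=\psi_k$, $\lambda_k=k^{-a}$ and $\beta^0=0$, with $\tau$ so small that $\mathcal F\subset\mathcal P$.

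**COROLLARY 1.** *With rates understood uniformly over $\mathcal P$, the following hold.*

*(i) The estimator (2) can be tuned within Condition 4 to attain $R_n$, or $R_n'$, if and only if $N\gtrsim n^{(a+b-1/2)/(a+2b)}$.*

*(ii) For $b>a+1/2$, some least squares estimator whose rule satisfies Condition 5 attains $R_n$ if and only if $N\gtrsim n^{(b-1/2)/(a+2b)}$.*

*(iii) Some least squares estimator whose rule satisfies Conditions 5 and 6 attains both $R_n$ and $R_n'$ if and only if $N\gtrsim n^{(a/2+b-1/2)/(a+2b)}$.*

The family $\mathcal F$ lets the first two eigenfunctions rotate. Our last result shows that uncertainty about the eigenvalues alone would not give Theorem 3. It passes each estimated score through a rescaled version of the threshold function

$$H(x)=\frac{\mathrm{sgn}(x)\exp(x^2/2)}{N^a+\int_0^{|x|}\exp(t^2/2)\,\mathrm dt}.\tag{6}$$

**THEOREM 5.** *Consider the Gaussian models in $\mathcal P$ with given eigenfunctions and given $\sigma_X^2$. Suppose that*

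$$N/(\log N)^2\gtrsim n^{\max\{a,\,(a+b)/(a-1)\}/(a+2b)}.$$

*Then there is a randomized reconstruction rule, obeying the bounds in Condition 5, for which least squares on a deterministic subspace attains $R_n$ and $R_n'$.*

For $a+1/2<b\le a(a-2)$, this is the minimax transition up to a logarithmic factor. It is polynomially below the transition in Corollary 1(ii).

We close with an outline of the proofs, which are in the Appendix. Theorems 1 and 2 rest on (1) and on measuring eigenfunction errors in $\|\cdot\|_C$, where an elementary perturbation bound suffices. For Theorem 3, we show that a signed average over $\Sigma$ of the bias in the normal equations equals the mean squared area spanned by the true and reconstructed score vectors. Posterior uncertainty keeps this quantity above a multiple of $1/N$. In Theorem 4 the hidden penalty is nearly a multiple of the identity on smooth functions, which removes the transfer seen in Theorem 2. Theorem 5 uses the fact that $H$ solves a differential equation that cancels attenuation at every variance.

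## 4. NUMERICAL EXAMPLES

Table 1 evaluates the exponents of the transitions; the entries are computed from the formulas, not simulated. Monte Carlo scores always need more than $n^{1/2}$ measurements in the worst case, whereas interpolation always needs fewer. In all three rows Theorem 5 reaches the last column up to a logarithmic factor.

Table 1: *Exponents $\theta$ in the requirement $N\gtrsim n^\theta$*

| $(a,b)$ | Zhou et al. (2023), sufficient | Estimator (2), exact | Class (3), both rates, exact | Class (3), estimation, exact | $a/(a+2b)$ |
|---|---|---|---|---|---|
| (4, 5) | 0.714 | 0.607 | 0.464 | 0.321 | 0.286 |
| (4, 8) | 0.600 | 0.575 | 0.475 | 0.375 | 0.200 |
| (6, 7) | 0.700 | 0.625 | 0.475 | 0.325 | 0.300 |

## APPENDIX

### A.1. *Technical lemmas*

Write $\|u\|_*^2=\sum_k\lambda_k^{-1}\langle u,\phi_k\rangle^2$, so that $|\langle u,v\rangle|\le\|u\|_*\|v\|_C$ and $\|\beta\|_*\lesssim1$. Condition 2 gives $\lambda_k\asymp k^{-a}$ and $|\lambda_j-\lambda_k|\gtrsim(\lambda_j+\lambda_k)|j-k|/(j+k)$. Hence

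$$\sup_{j\ne k}\frac{\lambda_j+\lambda_k}{(\lambda_j-\lambda_k)^2}\lesssim k^{a+2},\qquad \sum_{j\ne k}\frac{\lambda_j^2}{(\lambda_j-\lambda_k)^2}\lesssim k^2.\tag{A1}$$

Put $\epsilon_r=\|\hat C_r-C\|_4$ and $\Omega_r=\{\epsilon_r\le c_0M^{-a-1}\}$, where $c_0$ is a small constant. For $x\in\mathbb R^M$, let $u_r(x)=\sum_kx_k\hat\phi_{rk}$.

**LEMMA A1.** *Under Conditions 1, 2 and 4, $\epsilon_r=O_p(n^{-1/2}+h^2)$ and $\mathrm{pr}(\Omega_r)\to1$. Choose signs so that $\langle\hat\phi_{rk},\phi_k\rangle\ge0$. On $\Omega_r$, for $k\le M$,*

$$\|\hat\phi_{rk}-\phi_k\|_C+\lambda_k^{1/2}\|\hat\phi_{rk}-\phi_k\|\lesssim k^{1+a/2}\epsilon_r,\tag{A2}$$

*and moreover $\|\hat\phi_{rk}\|_4\lesssim1$ and $\|u_r(x)\|_C^2\asymp\sum_k\lambda_kx_k^2$. In model (5), $\epsilon_r$ may be replaced in (A2) by a variable $\epsilon_r'=O_p(n^{-1/2})$.*

*Proof.* Let $C_h=E(\hat C_r)$. Symmetry of $K$ and Taylor's theorem give $\|C_h-C\|_\infty\lesssim h^2$. The function $\hat C_r(s,t)$ is an average of $n/2$ independent terms, bounded in absolute value by $2U_i(s)U_i(t)$, where $U_i(s)=N^{-1}\sum_jK_h(T_{ij}-s)|X_{ij}|$. By Minkowski's inequality given the times, and the moments of a binomial variable with mean $2Nh\gtrsim1$, we have $E\{U_i(s)^8\}\lesssim1$. Thus $\epsilon_r'=\|\hat C_r-C_h\|_4$ has fourth moment $O(n^{-2})$, which proves the first two claims.

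Drop the index $r$ and put $\Delta=\hat C-C$, so that $\|\Delta\|\le\epsilon$. On $\Omega_r$, Weyl's inequality shows that the $k$th eigenvalue $\hat\lambda_k$ of $\hat C$ satisfies $\hat\lambda_k\asymp\lambda_k$ and $|\hat\lambda_k-\lambda_j|\ge|\lambda_k-\lambda_j|/2$ for $j\ne k$. Also

$$(\hat\lambda_k-\lambda_j)\langle\hat\phi_k,\phi_j\rangle=\langle\Delta\hat\phi_k,\phi_j\rangle.\tag{A3}$$

By (A1), $\sum_{j\ne k}(\lambda_j+\lambda_k)\langle\hat\phi_k,\phi_j\rangle^2\lesssim k^{a+2}\epsilon^2$. Since $(1-\langle\hat\phi_k,\phi_k\rangle)^2\le\sum_{j\ne k}\langle\hat\phi_k,\phi_j\rangle^2$, this gives (A2).

Next, (A1), (A3) and the Cauchy–Schwarz inequality give

$$\|C\hat\phi_k\|_\infty\le A\sum_j\lambda_j|\langle\hat\phi_k,\phi_j\rangle|\lesssim\lambda_k+k\epsilon\lesssim\lambda_k.$$

As $\hat\lambda_k\hat\phi_k=C\hat\phi_k+\Delta\hat\phi_k$ and $\|\Delta\hat\phi_k\|_4\le\epsilon$, we get $\|\hat\phi_k\|_4\lesssim1$. The norm equivalence holds because $\|u(x)\|_C^2$ differs from $\sum_k\hat\lambda_kx_k^2$ by at most $\epsilon|x|^2$.

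In model (5), convolution with $K_h$ is diagonal in the basis $\{\phi_j\}$. Hence $C_h\phi_j=\lambda_{jh}\phi_j$, with $|\lambda_{jh}-\lambda_j|\lesssim h^2=o(M^{-a-1})$. The last claim follows on using (A3) with $\lambda_{jh}$ and $\hat C-C_h$ in place of $\lambda_j$ and $\Delta$. ∎

On $\Omega=\Omega_1\cap\Omega_2$, these signs give $\langle\hat\phi_{1k},\hat\phi_{2k}\rangle>0$. Since (2) is unchanged when both signs are reversed, we use them from now on. Each $\hat\phi_{rk}$ is then independent of the subjects in $I_r$.

Put $\omega_k=\lambda_k+N^{-1}$ and $|x|_\omega^2=\sum_k\omega_kx_k^2$. For $x\in\mathbb R^M$ and $k\le M$, define

$$S_k(x)=\frac12\sum_{r=1}^2\Big[\langle\hat\phi_{rk},C\{\beta-u_r(x)\}\rangle-N^{-1}\langle\hat\phi_{rk},Du_r(x)\rangle\Big].\tag{A4}$$

We extend the solution $\hat x$ of (2) by zeros to a vector in $\mathbb R^M$.

**LEMMA A2.** *Assume Conditions 1–4. Let $x^0$ be deterministic and supported on $\{1,\ldots,m_0\}$, with $\sum_k|x_k^0|\lesssim1$, and put $y=\hat x-x^0$. With probability tending to one, simultaneously for $m_0\le m\le M$,*

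$$|y|_\omega\lesssim O_p\{(M/n)^{1/2}\}+\sup_{x\ne0}|x^{\mathrm T}S(x^0)|/|x|_\omega.\tag{A5}$$

*For a deterministic index $k$, simultaneously for $\max(m_0,k)\le m\le M$,*

$$|S_k(\hat x)|\le O_p\{(\omega_k/n)^{1/2}\}\,(1+M^{1/2}|y|_\omega).\tag{A6}$$

*Proof.* Write $S(x)=g-Gx$ and $\hat S(x)=n^{-1}\sum_iZ_i(Y_i-Z_i^{\mathrm T}x)=\hat g-\hat Gx$. Given $X_i$, the difference $L_i(u)-\langle X_i,u\rangle$ is an average of $N$ independent centred variables. Hence $E\{L_i(u)^4\}\lesssim\|u\|_C^4+N^{-2}\|u\|_4^4$.

Condition on the subjects outside $I_r$. On $\Omega_r$, Lemma A1 bounds the conditional fourth moment of $Z_{ik}$, $i\in I_r$, by a multiple of $\omega_k^2$. By (1), the contributions of $I_r$ to $\hat g-g$ and $\hat G-G$ are conditionally centred. Adding the two halves,

$$E\{(\hat g_k-g_k)^21_\Omega\}\lesssim\omega_k/n,\qquad E\{(\hat G_{kl}-G_{kl})^21_\Omega\}\lesssim\omega_k\omega_l/n.\tag{A7}$$

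In particular, $E[\{\hat S_k(x^0)-S_k(x^0)\}^21_\Omega]\lesssim\omega_k/n$.

Lemma A1 and the bounds $\sigma_X^2I\le D\lesssim I$ give $x^{\mathrm T}Gx\asymp|x|_\omega^2$. By (A7) and $M^2/n\to0$, the same holds for $\hat G$ with probability tending to one. The normal equations are $\hat S_k(\hat x)=0$ for $k\le m$. They imply $y^{\mathrm T}\hat Gy=y^{\mathrm T}\hat S(x^0)$, which gives (A5). They also imply

$$S_k(\hat x)=S_k(x^0)-\hat S_k(x^0)+\{(\hat G-G)y\}_k,$$

which gives (A6) by (A7). ∎

The next lemma integrates by parts against a smooth prior, as in the proof of the van Trees inequality (Gill & Levit, 1995).

**LEMMA A3.** *Let $\mathcal U$ be a nonempty bounded open set of positive-definite $2\times2$ matrices. Let $\xi\sim N(0,\Sigma)$, and let $f$ be a random vector in $\mathbb R^2$ whose conditional law given $\xi$ does not depend on $\Sigma$, with $\sup_{\mathcal U}E_\Sigma(|f|^4)<\infty$. Let $Q(\Sigma)$ be the symmetric part of $E_\Sigma\{f(f-\xi)^{\mathrm T}\}$. Then*

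$$\sup_{\Sigma\in\mathcal U}\|Q(\Sigma)\|\ge c_{\mathcal U}\inf_{\Sigma\in\mathcal U}E_\Sigma\{(\xi_1f_2-\xi_2f_1)^2\},$$

*where $c_{\mathcal U}>0$ depends only on $\mathcal U$.*

*Proof.* Parametrize by the entries $\theta=(\theta_{11},\theta_{12},\theta_{22})$ of $\Sigma^{-1}$. Let $\pi$ be a smooth probability density with compact support in the corresponding open set. The density $p_\theta$ of $\xi$ satisfies

$$x_j^2p_\theta=\Sigma_{jj}p_\theta-2\partial_{jj}p_\theta,\qquad x_1x_2p_\theta=\Sigma_{12}p_\theta-\partial_{12}p_\theta,$$

where $\partial_{jk}=\partial/\partial\theta_{jk}$. Put $w_{jj}=\Sigma_{jj}\pi+2\partial_{jj}\pi$ and $w_{12}=\Sigma_{12}\pi+\partial_{12}\pi$. Integration by parts gives, for every $x$,

$$x_jx_k\int p_\theta(x)\pi(\theta)\,\mathrm d\theta=\int p_\theta(x)w_{jk}(\theta)\,\mathrm d\theta.$$

Let $W(x)$ be the symmetric part of $E\{f(f-x)^{\mathrm T}\mid\xi=x\}$, so that $Q=\int Wp_\theta\,\mathrm dx$. Because $(-x_2,x_1)$ is orthogonal to $x$,

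$$x_2^2W_{11}(x)-2x_1x_2W_{12}(x)+x_1^2W_{22}(x)=E\{(x_1f_2-x_2f_1)^2\mid\xi=x\}.$$

Multiply by $\int p_\theta(x)\pi(\theta)\,\mathrm d\theta$ and integrate over $x$. The moment assumption justifies Fubini's theorem, and we obtain

$$\int E_\Sigma\{(\xi_1f_2-\xi_2f_1)^2\}\pi\,\mathrm d\theta=\int(w_{22}Q_{11}-2w_{12}Q_{12}+w_{11}Q_{22})\,\mathrm d\theta.$$

The $w_{jk}$ are fixed integrable functions, so the result follows. ∎

### A.2. *Proof of Theorem 1*

Condition 4 holds because $a+2b>2a+4$ and $m^{a+1}h^2\lesssim m^{a+1}/N\to0$. Take $x^0=(\beta_1,\ldots,\beta_m)$. Since $\sum_kk^{1+a/2-b}<\infty$, inequality (A2) gives

$$\|\beta-u_r(x^0)\|_C+\lambda_m^{1/2}\|\beta-u_r(x^0)\|\lesssim m^{(1-a-2b)/2}+\epsilon_r.$$

By (A4), Lemma A1 and $|x|\lesssim m^{a/2}|x|_\omega$,

$$|x^{\mathrm T}S(x^0)|\lesssim|x|_\omega\big\{m^{(1-a-2b)/2}+\epsilon_1+\epsilon_2+m^{a/2}/N\big\}.$$

Now $\hat\beta_m-\beta=\frac12\sum_r\{u_r(y)+u_r(x^0)-\beta\}$. Hence (A5) yields

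$$\|\hat\beta_m-\beta\|_C^2+\lambda_m\|\hat\beta_m-\beta\|^2=O_p\big(m/n+m^{1-a-2b}+m^a/N^2+h^4\big).$$

For the stated $m$ and $h$, the right-hand side is $O_p(m^{1-a-2b})$, which gives both bounds. ∎

### A.3. *Proof of Theorem 2*

Put $\delta=q^{a/2}/N$, so that $\delta\asymp q^{(1-a-2b)/2}\asymp\|\beta-\phi_1\|_C$. Since $q\to\infty$ and $q\lesssim n^{1/(a+2b)}$, we have $n^{-1/2}=o(\delta)$. Also $N\delta^2=q^a/N\to0$, and hence $\omega_q\asymp q^{-a}$. With $\eta=\delta+(M/n)^{1/2}$, Condition 4 gives

$$M^{a+3/2}n^{-1/2}\eta=o(\delta).\tag{A8}$$

Let $\nu_j$ be the eigenvalue attached to $\psi_j$. Thus $\nu_4=q^{-a}$, and $\nu_j\asymp j^{-a}$ otherwise. The identities $\psi_{2l}^2=1+2^{-1/2}\psi_{4l}$ and $\psi_{2l+1}^2=1-2^{-1/2}\psi_{4l}$ show that

$$D\phi_1=\sigma_X^2+\sum_{k\ge2}\lambda_k+2^{-1/2}\sum_{l\ge1}(\nu_{2l}-\nu_{2l+1})\psi_{4l}.$$

Consequently

$$\langle\phi_q,D\phi_1\rangle=\gamma:=2^{-1/2}(2^{-a}-3^{-a})>0,\qquad \|D\phi_1\|_*\lesssim q^{a/2}.\tag{A9}$$

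Apply Lemma A2 with $x^0=(1,0,\ldots,0)$; every bound below is simultaneous in $m\le M$. By (A2), (A4), (A9) and $|x|\le N^{1/2}|x|_\omega$, we have $|x^{\mathrm T}S(x^0)|\lesssim|x|_\omega(\delta+\epsilon_1'+\epsilon_2')$. Therefore

$$|y|_\omega=O_p(\eta),\qquad |y|\le\min(M^{a/2},N^{1/2})|y|_\omega=o_p(1).$$

It follows that

$$\|u_r(\hat x)-\beta\|_C=O_p(\eta),\qquad \|u_r(\hat x)-\phi_1\|=o_p(1).\tag{A10}$$

Suppose first that $m<q$. By (A2), the Cauchy–Schwarz inequality and (A8),

$$\Big\|\hat\beta_m-\sum_{k\le m}\hat x_k\phi_k\Big\|_C\le O_p(n^{-1/2})(1+M^{a+3/2}|y|_\omega)=o_p(\delta).$$

The sum has no component beyond index $q$, while that part of $\beta$ has $C$-norm of order $\delta$. So, with probability tending to one,

$$\sum_{k\ge q}\lambda_k\langle\hat\beta_m-\beta,\phi_k\rangle^2\gtrsim\delta^2.\tag{A11}$$

Suppose next that $q\le m\le M$. By (A6) and (A8), $S_q(\hat x)=o_p(q^{-a/2}\delta)=o_p(N^{-1})$. In the first term of (A4), replace $\hat\phi_{rq}$ by $\phi_q$. By (A2), (A10) and (A8), this changes the term by $O_p(q^{1+a/2}n^{-1/2}\eta)=o_p(N^{-1})$. In the second term, (A2), (A9) and (A10) give $\langle\hat\phi_{rq},Du_r(\hat x)\rangle=\gamma+o_p(1)$. Hence

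$$\lambda_q\langle\beta-\hat\beta_m,\phi_q\rangle=\{\gamma+o_p(1)\}/N,$$

and (A11) holds again.

Finally, (A11) implies $\|\hat\beta_m-\beta\|_C^2\gtrsim q^{1-a-2b}$ and $\|\hat\beta_m-\beta\|^2\gtrsim q^{1-2b}$, as claimed. ∎

### A.4. *Proof of Theorem 3*

Let $\xi=(\xi_1,\xi_2)^{\mathrm T}$, $\phi=(\phi_1,\phi_2)^{\mathrm T}$ and $f_k=\langle\hat X,\phi_k\rangle$ for $k=1,2$. In $\mathcal F$, the remaining scores, the times and the errors are independent of $\xi$ and have a fixed law. Thus Lemma A3 applies.

Condition on the times, the measurements, the scores $\xi_k$ with $k\ge3$ and the randomization of the rule. Then $f$ is fixed, and $\xi$ is Gaussian with precision matrix

$$\Sigma^{-1}+\sigma_X^{-2}\sum_{j=1}^N\phi(T_j)\phi(T_j)^{\mathrm T}\lesssim NI.$$

Hence $E_\Sigma\{(\xi_1f_2-\xi_2f_1)^2\}\gtrsim E_\Sigma(|f|^2)/N\gtrsim1/N$. By Lemma A3, there are $\Sigma$ and a unit vector $v$ with $|v^{\mathrm T}Q(\Sigma)v|\gtrsim1/N$.

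Fix this $\Sigma$, and define the quadratic form $\mathcal Q(u)=E(\langle\hat X,u\rangle\langle\hat X-X,u\rangle)$. With $z=\tau v^{\mathrm T}\phi$,

$$\mathcal Q(\beta^0+z)+\mathcal Q(\beta^0-z)-2\mathcal Q(\beta^0)=2\tau^2v^{\mathrm T}Q(\Sigma)v.$$

So one of these three slopes, which we take as $\beta$, has $|\mathcal Q(\beta)|\gtrsim1/N$. Condition 5 gives $F_n(\beta)=\mathcal Q(\beta)+O_p(n^{-1/2})$. As $N=o(n^{1/2})$, we have $|F_n(\beta)|\gtrsim1/N$ with probability tending to one.

For every $d$,

$$F_n(\beta+d)-F_n(\beta)=\langle d,V_n\rangle+\frac1n\sum_i\langle\hat X_i,d\rangle^2,\qquad V_n=\frac1n\sum_i\hat X_i(2\langle\hat X_i,\beta\rangle-Y_i).$$

Let $\Gamma=E(\hat X\otimes\hat X)$, so that $|\langle d,E(V_n)\rangle|\lesssim\|d\|_\Gamma$. With probability tending to one, $\|V_n-E(V_n)\|\le N^{-1/2}$ and $n^{-1}\sum_i\|\hat X_i\|^2\le B^{1/2}+1$. On these events every solution $\beta+d$ of (3) satisfies

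$$N^{-1}\lesssim\|d\|_\Gamma+N^{-1/2}\|d\|+\|d\|^2.$$

Since $\|d\|_\Gamma\lesssim\|d\|$, the first assertion follows. Under Condition 6, $\|d\|_\Gamma\le\|d\|_C+(B/N)^{1/2}\|d\|$. The second assertion then follows from $2N^{-1/2}\|d\|\le t/N+\|d\|^2/t$, with $t$ a small constant. ∎

### A.5. *Proof of Theorem 4*

*Step 1: moments of the interpolant.* The displacement from $t$ to the nearest time is symmetric, and its absolute value exceeds $x\le1/2$ with probability $(1-2x)^N$. It therefore has mean zero and second moment $O(N^{-2})$. Let $p(s-t)$ be the probability that $s$ and $t$ have the same nearest time. That time is at least half their distance from one of them, so $p(x)\le2(1-|x|)^N$ for $|x|\le1/2$. Taylor's theorem gives, uniformly in $s$ and $t$,

$$E\{\hat X(s)X(t)\}=C(s,t)+O(N^{-2}),$$

$$\Gamma(s,t):=E\{\hat X(s)\hat X(t)\}=C(s,t)+\sigma_X^2p(s-t)+O(N^{-2}).\tag{A12}$$

The kernel $\sigma_X^2p(s-t)$ is a covariance, with operator norm at most $\kappa:=\sigma_X^2\int p\lesssim N^{-1}$. These facts prove the bound in Condition 6, and hence the lower bound in Condition 5. The upper bound in Condition 5 follows from Condition 1.

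Since $E[\{X(s)-X(t)\}^2]\lesssim|s-t|^2$, we have $|u(s)-u(t)|\lesssim\|u\|_*|s-t|$. Together with $\int|x|p(x)\,\mathrm dx\lesssim N^{-2}$, this gives

$$\|\Gamma u-(C+\kappa I)u\|\lesssim N^{-2}\|u\|_*.\tag{A13}$$

Put $U_i=Y_i-\langle\hat X_i,\beta\rangle$. Then $n^{-1}\sum_iU_i\hat X_i=-\kappa\beta+v+\zeta$, where $v$ is deterministic with $\|v\|\lesssim N^{-2}$, and $\zeta$ is a centred average. Let $\Pi$ project onto $\mathcal V=\mathrm{span}(\hat\chi_1,\ldots,\hat\chi_m)$, and let $\hat\Gamma_m^{-1}=\sum_{k\le m}\hat\mu_k^{-1}\hat\chi_k\otimes\hat\chi_k$. Then

$$\tilde\beta_m-\beta=-(I-\Pi)\beta-\kappa\hat\Gamma_m^{-1}\beta+\hat\Gamma_m^{-1}v+\hat\Gamma_m^{-1}\zeta.\tag{A14}$$

*Step 2: eigenvalues.* Put $\Delta=\hat\Gamma-\Gamma$. Both $\|\Delta\|$ and $\|\zeta\|$ are $O_p(n^{-1/2})$. The choice of $m$ ensures that $\kappa\lesssim\lambda_m$, $N^{-2}m^{a/2}=o(\lambda_m)$ and $m^{a+1}n^{-1/2}\to0$.

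Let $(\mu_j,\chi_j)$ be the eigenpairs of $\Gamma$. By (A12), both $\mu_j$ and $\hat\mu_j$ are at most $\lambda_j+\kappa+o_p(\lambda_m)$, uniformly in $j$. Applying (A13) on $\mathrm{span}(\phi_1,\ldots,\phi_m)$ gives $\hat\mu_m\ge\lambda_m+\kappa-o_p(\lambda_m)$. Choose $m'\asymp m$ with $\lambda_{m'}\le\lambda_m/4$. With probability tending to one,

$$\hat\mu_m\ge\kappa+\lambda_m/2,\qquad \hat\mu_{m+1}\le\kappa+2\lambda_m,\qquad \hat\mu_m-\mu_{m'+1}\ge\lambda_m/2.\tag{A15}$$

Both $C$ and $\Gamma$ are at most $\hat\Gamma+o_p(\lambda_m)I$. Therefore

$$\|u\|_C^2+\|u\|_\Gamma^2+\lambda_m\|u\|^2\lesssim\|u\|_{\hat\Gamma}^2\quad(u\in\mathcal V),\qquad \|u\|_C^2\lesssim\lambda_m\|u\|^2\quad(u\perp\mathcal V).\tag{A16}$$

*Step 3: the stochastic term.* By mean-square continuity and Fatou's lemma, the fourth moment inequality in Condition 1 extends to linear combinations of values of $X$. Thus, given the times, the fourth moment of $\langle\hat X,u\rangle$ is at most a multiple of its squared second moment. The conditional fourth moments of $U$ and $\|\hat X\|$ are bounded. By the Cauchy–Schwarz inequality,

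$$E\{\langle\hat X,\chi_j\rangle^2(U^2+\|\hat X\|^2)\}\lesssim\mu_j.$$

Let $P$ project onto $\mathrm{span}(\chi_1,\ldots,\chi_{m'})$, on which $\Gamma$ is invertible for large $n$ by (A12). Summing over $j\le m'$ gives

$$\|\Gamma^{-1/2}P\zeta\|^2+\|\Delta\Gamma^{-1/2}P\|^2=O_p(m/n).$$

For $k\le m$, we have $(\hat\mu_kI-\Gamma)(I-P)\hat\chi_k=(I-P)\Delta\hat\chi_k$. By (A15),

$$\tfrac12\lambda_m\|(I-P)\hat\chi_k\|\le\|\Delta\Gamma^{-1/2}P\|\,\|\hat\chi_k\|_\Gamma+\|\Delta\|\,\|(I-P)\hat\chi_k\|.$$

The last term can be absorbed on the left, so $\|(I-P)\hat\chi_k\|\le O_p(m^{a+1/2}n^{-1/2})\hat\mu_k^{1/2}$, uniformly in $k$. Hence $\|(I-P)u\|\le O_p(m^{a+1}n^{-1/2})\|u\|_{\hat\Gamma}$ for all $u\in\mathcal V$, and

$$|\langle u,\zeta\rangle|\le\|u\|_\Gamma\|\Gamma^{-1/2}P\zeta\|+\|(I-P)u\|\,\|\zeta\|\le O_p\{(m/n)^{1/2}\}\|u\|_{\hat\Gamma}.$$

Taking $u=\hat\Gamma_m^{-1}\zeta$ shows that $\|\hat\Gamma_m^{-1}\zeta\|_{\hat\Gamma}^2=O_p(m/n)$.

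*Step 4: the remaining terms.* Let $z_k=\hat\Gamma\phi_k-(\lambda_k+\kappa)\phi_k$. By (A13), $\|z_k\|\lesssim\|\Delta\|+N^{-2}k^{a/2}$. Since $\sum_kk^{a/2-b}<\infty$ and $m^a\lesssim N$,

$$\rho:=m^{1/2-b}+\sum_{k\le m}|\beta_k|\,\|z_k\|/\lambda_k=O_p(m^{1/2-b}+m^{a/2}n^{-1/2}+N^{-1}).$$

If $\lambda_k\ge4\lambda_m$, then (A15) gives $\|(I-\Pi)\phi_k\|\le2\|z_k\|/\lambda_k$. All other indices satisfy $k\gtrsim m$. Hence $\|(I-\Pi)\beta\|\lesssim\rho$.

Put $w=\sum_{k\le m}\beta_k\phi_k/(\lambda_k+\kappa)$, so that $\|\beta-\hat\Gamma w\|\lesssim\rho$. As $\kappa\le\hat\mu_m$,

$$\kappa\|\hat\Gamma_m^{-1}\beta\|\lesssim\kappa\|w\|+\rho.$$

For $u\in\mathcal V$, (A16) gives $|\langle u,\beta\rangle|\le\|\beta\|_*\|u\|_C\lesssim\|u\|_{\hat\Gamma}$. Hence $\kappa\|\hat\Gamma_m^{-1}\beta\|_{\hat\Gamma}\lesssim N^{-1}$. Also $\|\hat\Gamma_m^{-1}v\|\lesssim m^aN^{-2}\lesssim N^{-1}$.

Inserting these bounds in (A14) and using (A16),

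$$\|\tilde\beta_m-\beta\|^2=O_p\Big(\frac{m^{a+1}}n+m^{1-2b}+\frac1{N^2}\sum_{k\le m}k^{2a-2b}\Big),$$

$$\|\tilde\beta_m-\beta\|_C^2=O_p\Big(\frac mn+m^{1-a-2b}+\frac1{N^2}\Big).$$

Substituting $m$, and noting that $(a+2b-1)/a>2$, completes the proof. ∎

### A.6. *Proof of Corollary 1*

Sufficiency follows from Theorems 1 and 4. If a stated requirement fails, then along a subsequence $N$ is of smaller order than the threshold. Theorem 2 then proves necessity in (i). The thresholds in (ii) and (iii) are $R_n^{-1/2}$ and $(R_n')^{-1/2}$, and both are $o(n^{1/2})$. Theorem 3 therefore proves necessity in these parts; for (iii) we use $R_n\le(R_n')^{1/2}$, which holds because $2b-1>a$. ∎

### A.7. *Proof of Theorem 5*

*Step 1: the function $H$.* The function (6) is odd, has a jump of size $2N^{-a}$ at zero, and elsewhere satisfies $H'=xH-H^2$. Differentiation verifies

$$\frac{\exp(x^2/2)-1}{x}\le\int_0^x\exp(t^2/2)\,\mathrm dt\le\frac{\exp(x^2/2)}{x-1},$$

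the first inequality for $x>0$ and the second for $x\ge2$. The first gives $0<H(x)\le\max(x,1)$ for $x>0$. The second gives $H(x)\ge x-2$ whenever $x>2$ and $N^a\exp(-x^2/2)\le x^{-2}$. Thus

$$\sup_x|H(x)-x|\lesssim(\log N)^{1/2}.\tag{A17}$$

Let $V\sim N(0,v)$ with $v\ge1$. Gaussian integration by parts (Stein, 1981), including the jump, gives $E\{VH(V)\}=v[E\{H'(V)\}+O(N^{-a})]$. The differential equation then yields

$$E\{H(V)^2\}=(1-v^{-1})E\{VH(V)\}+O(N^{-a}).\tag{A18}$$

*Step 2: the rule.* Let $m\asymp n^{1/(a+2b)}$, $J=\lfloor N/(\log N)^2\rfloor$ and $s=2\sigma_X^2/N$. The assumption on $N$ gives $m\le J$ for large $n$, $(\log N)/N=o(\lambda_m)$ and $J^{1-a}\lesssim m^{-a-b}$.

For one subject, let $\Phi$ be the $N\times J$ matrix with entries $\phi_k(T_j)$, and let $\mathcal A=\{\Phi^{\mathrm T}\Phi\ge NI/2\}$. The matrix $\Phi^{\mathrm T}\Phi$ has mean $NI$ and is a sum of independent nonnegative matrices of norm at most $A^2J$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\mathrm{pr}(\mathcal A^c)\le J\exp\{-N/(8A^2J)\}\to0$.

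Off $\mathcal A$, set $\hat X=0$. On $\mathcal A$, regress the measurements on $\Phi$, and add to the coefficients independent Gaussian noise with covariance $sI-\sigma_X^2(\Phi^{\mathrm T}\Phi)^{-1}$. Call the result $w$, and set

$$\hat X=\sum_{k\le m}s^{1/2}H(s^{-1/2}w_k)\phi_k.$$

In both cases write $f_k=\langle\hat X,\phi_k\rangle$.

*Step 3: moments.* Condition on times in $\mathcal A$. The vector $w-(\xi_1,\ldots,\xi_J)^{\mathrm T}$ is centred Gaussian and independent of $\xi_1,\ldots,\xi_J$. Its covariance is $sI+\Xi$, where $\Xi$ comes from the components of $X$ beyond $J$, and

$$\|\Xi\|\le\frac2N\sum_{j\le N}\sum_{k>J}\lambda_k\phi_k(T_j)^2\lesssim J^{1-a}.$$

By (A17), $E\{(f_k-\xi_k)^4\}=o(\lambda_m^2)$, uniformly in $k\le m$. This gives the bounds in Condition 5, as well as $E(f_k^2)=\lambda_k\{1+o(1)\}$ and $E(f_k^4)\lesssim\lambda_k^2$.

Let $\sigma_k^2=\lambda_k+s+\Xi_{kk}$ be the variance of $w_k$. Gaussian regression gives $E(f_k\xi_k)=\lambda_kE(f_kw_k)/\sigma_k^2$. By (A18),

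$$E\{f_k(f_k-\xi_k)\}=\Xi_{kk}E(f_kw_k)/\sigma_k^2+O(sN^{-a})=O(J^{1-a}).$$

For distinct $j,k\le m$, independence gives $E(f_j\xi_k)=0$. The correlation between functions of two jointly Gaussian variables is at most the absolute correlation of the variables (Gebelein, 1941). As the $f_k$ are centred, $|E(f_jf_k)|\lesssim|\Xi_{jk}|$. Averaging over the times, we conclude that

$$|E\{f_j(f_k-\xi_k)\}|\lesssim m^{-a-b}\qquad(j,k\le m).\tag{A19}$$

*Step 4: least squares.* Regress $Y$ on $f=(f_1,\ldots,f_m)^{\mathrm T}$, and put $|x|_\lambda^2=\sum_k\lambda_kx_k^2$. Step 3 gives $E\{(x^{\mathrm T}f)^2\}\asymp|x|_\lambda^2$, since the off-diagonal terms contribute $O(m^{1-b})|x|_\lambda^2$. With $x^0=(\beta_1,\ldots,\beta_m)^{\mathrm T}$, (A19) gives

$$|E\{x^{\mathrm T}f\,(Y-f^{\mathrm T}x^0)\}|\lesssim m^{-a-b}\sum_{j\le m}|x_j|+|x|_\lambda\Big\|\sum_{k>m}\beta_k\phi_k\Big\|_C\lesssim m^{(1-a-2b)/2}|x|_\lambda.$$

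The moment bounds (A7) hold for this regression with $\lambda_k$ in place of $\omega_k$. The argument for (A5) then shows that the fitted coefficients satisfy

$$|\hat x-x^0|_\lambda^2=O_p(m/n+m^{1-a-2b})=O_p(R_n'),$$

and hence $|\hat x-x^0|^2=O_p(R_n)$. The truncation errors have the same orders. ∎
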